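# A Short Convergence Proof for an Inexact Multi-Objective Proximal Method under Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract** The main theorem of Bento, Ferreira, Soubeyran and Sousa Júnior (2018) asserts that an inexact multi-objective proximal method is well defined, and that the accumulation points of its bounded sequences are Pareto–Clarke critical. We show that both assertions are false as stated, and we give a short proof of a corrected theorem. Every minimizer of the proximal subproblem is an admissible iterate or a critical point. If the errors and the step lengths tend to zero, every interior accumulation point is critical. So is every boundary accumulation point if, in addition, the sequence converges or the induced proximal distance is bounded on bounded sets. For convex objectives we prove the original statement in full.

**Keywords** Multi-objective optimization · Inexact proximal method · Proximal distance · Pareto–Clarke critical point

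**Mathematics Subject Classification** 90C29 · 90C26 · 49J52

## 1 Introduction

We revisit the inexact proximal method of Bento, Ferreira, Soubeyran and Sousa Júnior [1], which minimizes a vector of maxima of smooth functions and models a dynamic problem of distributive justice. Our aim is a simpler proof of its convergence theorem [1, Theorem 4.1]. **That theorem cannot be proved at full strength, because it is false.** We give counterexamples satisfying all its hypotheses, and we prove a corrected version.

The method descends from that of Bonnel et al. [2], where each iterate must lie in the set of points that improve on the previous one. For maxima of smooth functions and convex improving sets, the exact Euclidean method was analyzed in [3]. Bento et al. [4] treated locally Lipschitz objectives through a necessary condition for weak Pareto optimality. The scheme of [1] uses the proximal distances of Auslender and Teboulle [5], and asks only that each iterate be approximately stationary on a possibly nonconvex improving set. Three things can then go wrong.

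- **Cycling.** The iterates can jump forever between two noncritical points (Example 4.1).
- **Nonexistence.** The inclusion defining the next iterate can have no solution (Example 4.2).
- **Noncritical boundary points.** Even exact minimizers of the subproblems can accumulate at a noncritical boundary point (Example 4.3). The boundary is a known difficulty for scalar methods. Chen et al. [6] exhibit spurious stationary points there, and Yagishita and Ito [7] prove stationarity of interior accumulation points for general distances. Chen and So [8, Proposition 2] prove it for limits of convergent entropic gradient sequences.

Our convergence proof is a counting argument. Near a noncritical point, every late step lowers a nonnegative function by a fixed amount. If the steps are short, the sequence remains near that point for too many steps.

The use of descent directions as tangent vectors comes from [1] and [9, Theorem 2.4.7], and the use of the induced distance as a Lyapunov function comes from [5]. What changes is that we apply them on a finite block of consecutive iterates. This removes the convexification lemma, the averaging lemma and the passage to the limit in the weights used in [1]. It also removes the need for Lipschitz gradients and summable errors. No result of [1] is invoked.

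Section 2 fixes notation, and Sect. 3 describes the distances and the objectives. Section 4 contains the corrected theorem, the counterexamples and the convex case. Section 5 concludes.

## 2 Notation and Basic Facts

For $f$ finite at $x\in\mathbb R^n$ and $\varepsilon\ge0$, put

$$\hat\partial_\varepsilon f(x):=\Big\{w:\ \liminf_{u\to x}\frac{f(u)-f(x)-\langle w,u-x\rangle}{\|u-x\|}\ge-\varepsilon\Big\}.$$

For $f$ Lipschitz near $x$, the Clarke derivative and subdifferential are

$$f^\circ(x;v):=\limsup_{u\to x,\ t\downarrow0}\frac{f(u+tv)-f(u)}{t},\qquad \partial^\circ f(x):=\{w:\langle w,\cdot\rangle\le f^\circ(x;\cdot)\}.$$

Directly from the definition,

$$f^\circ(x;v)<0\ \Longrightarrow\ f(u+tv)<f(u)\ \text{ for all $u$ near $x$ and all small $t>0$.}\tag{1}$$

Let $\Omega$ be closed and $x\in\Omega$. A vector $v$ belongs to the Clarke tangent cone $T_\Omega(x)$ if, whenever $\Omega\ni u^k\to x$ and $t_k\downarrow0$, there are $v^k\to v$ with $u^k+t_kv^k\in\Omega$. The normal cone $N_\Omega(x)$ is the polar of $T_\Omega(x)$.

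We use the following textbook facts.

- **(F1)** For locally Lipschitz $f$, the map $(x,v)\mapsto f^\circ(x;v)$ is upper semicontinuous. If $f$ is also convex, then $f^\circ(x;y-x)\le f(y)-f(x)$ [9, Propositions 2.1.1 and 2.2.7].
- **(F2)** If $f$ is Lipschitz near a minimizer $x$ of $f$ on $\Omega$, then $0\in\partial^\circ f(x)+N_\Omega(x)$ [9, Corollary, p. 52].
- **(F3)** The Clarke subdifferential of a finite sum is contained in the sum of the subdifferentials. That of a finite maximum of $C^1$ functions is the convex hull of the active gradients [9, Propositions 2.3.3 and 2.3.12].
- **(F4)** If a proper convex function $g$ is finite at $x$ and has no subgradient there, then $g'(x;y-x)=-\infty$ for every $y$ in the interior of its domain [10, Theorem 23.3].

## 3 Framework for the Multi-objective Program

Let $C\subset\mathbb R^n$ be nonempty, open and convex. The next two definitions follow [1, 5].

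**Definition 3.1** A function $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ belongs to $\mathcal D(C)$ if there is $\sigma>0$ such that, for every $y\in C$:

- (d1) $d(\cdot,y)$ is proper, lower semicontinuous and convex, and is $C^1$ on $C$;
- (d2) its domain lies in $\bar C$, and the domain of its subdifferential is $C$;
- (d3) $d(x,y)\to+\infty$ as $\|x\|\to\infty$;
- (d4) $d(y,y)=0$;
- (d5) $d(\cdot,y)$ is $\sigma$-strongly convex on $C$.

**Definition 3.2** Let $d\in\mathcal D(C)$, and let $H\ge0$ be finite on $C\times C$. We write $(d,H)\in\Phi(C)$ if, for all $a,b,y\in C$:

- (H1) $H(a,a)=0$;
- (H2) $\langle\nabla_1d(b,a),y-b\rangle\le H(y,a)-H(y,b)$.

The subclass $\Phi(\bar C)$ also requires, for every $y\in\bar C$, that $H(y,\cdot)$ be finite and level-bounded on $C$ and satisfy (H2).

Put $I:=\{1,\dots,m\}$, and let $\preceq$ and $\prec$ denote the componentwise orders. The objective is $F=(f_1,\dots,f_m)$, where $f_j=\max_{i\in I_j}f_{ij}$, the sets $I_j$ are finite, and each $f_{ij}$ is $C^1$ on $C$ and continuous on $\bar C$. As in the definition of criticality in [1], $F$ is locally Lipschitz on $\mathbb R^n$. Two further assumptions are made in [1]:

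- **A1.** Each $f_j$ is bounded below.
- **A2.** Each $\nabla f_{ij}$ is $L_{ij}$-Lipschitz on $C$.

A point $x^*\in\bar C$ is *Pareto–Clarke critical* in $\bar C$, or simply *critical*, if for every $y\in\bar C$ there is $j\in I$ with $f_j^\circ(x^*;y-x^*)\ge0$.

If $x^*\in\bar C$ is not critical, there are $y\in C$, $c>0$ and a closed ball $U$ centered at $x^*$ such that

$$f_j^\circ(x;y-x)\le-c,\qquad x\in U,\ j\in I.\tag{2}$$

Indeed, the set of pairs $(x,y)$ with $\max_jf_j^\circ(x;y-x)<-c$ is open by (F1). For small $c$ it meets $\{x^*\}\times\bar C$, and hence it meets $\{x^*\}\times C$.

## 4 The Inexact Proximal Method

Take $\lambda_k,\varepsilon_k>0$, $e^k\in\mathbb R^m_{++}$ and $z^k\in\mathbb R^m_+\setminus\{0\}$, and put

$$\gamma_k:=\lambda_k\langle e^k,z^k\rangle,\qquad\Omega_k:=\{x\in\mathbb R^n:F(x)\preceq F(x^k)\}.$$

The method starts at $x^0\in C$. If $x^k$ is critical, the method stops and all later iterates equal $x^k$. Otherwise $x^{k+1}$ is a solution of

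$$0\in\hat\partial_{\varepsilon_k}\big(\langle F(\cdot),z^k\rangle+\gamma_kd(\cdot,x^k)\big)(x^{k+1})+\gamma_k\nabla_1d(x^{k+1},x^k)+N_{\Omega_k}(x^{k+1}).\tag{3}$$

A solution must lie in $C\cap\Omega_k$, since elsewhere the right-hand side is undefined. The subproblem behind (3) is the minimization over $\Omega_k$ of

$$\varphi_k:=\langle F(\cdot),z^k\rangle+2\gamma_kd(\cdot,x^k).$$

**Remark 4.1** (The published statement) Theorem 4.1 of [1] assumes A1, A2, $(d,H)\in\Phi(\bar C)$ and, for some $\mu,\lambda_+>0$ and all $j,k$,

$$\|z^k\|_1=1,\qquad\|e^k\|=1,\qquad\mu<e_j^k,\qquad\frac1{\sigma\mu}\max_{i\in I_j}L_{ij}<\lambda_k\le\lambda_+.\tag{4}$$

It makes two assertions:

- **(P1)** The method is well defined, with $x^{k+1}\in C\cap\Omega_k$.
- **(P2)** If $\{x^k\}$ is bounded and $\sum_k\varepsilon_k<\infty$, then every accumulation point is critical.

The standing assumptions for our positive results are weaker. They are A1, $(d,H)\in\Phi(C)$, and the following consequence of (4):

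$$\|z^k\|_1=1,\qquad0<\gamma_k\le\lambda_+.\tag{5}$$

**Lemma 4.1** *Let $x=x^{k+1}$ solve (3). Let $v$ satisfy $f_j^\circ(x;v)<0$ for every $j$ with $f_j(x)=f_j(x^k)$. Then*

$$0\le\sum_{j\in I}z_j^kf_j^\circ(x;v)+2\gamma_k\langle\nabla_1d(x,x^k),v\rangle+\varepsilon_k\|v\|.\tag{6}$$

*Proof* For $u\in\Omega_k$ near $x$ and small $t>0$, we have $u+tv\in\Omega_k$. This follows from (1) for the indices with $f_j(x)=f_j(x^k)$, and from continuity for the others. Thus $v\in T_{\Omega_k}(x)$.

Write $G:=\langle F(\cdot),z^k\rangle+\gamma_kd(\cdot,x^k)$ and $g:=\nabla_1d(x,x^k)$. By (3), some $w\in\hat\partial_{\varepsilon_k}G(x)$ satisfies $\langle w+\gamma_kg,v\rangle\ge0$. Therefore

$$-\gamma_k\langle g,v\rangle-\varepsilon_k\|v\|\le\langle w,v\rangle-\varepsilon_k\|v\|\le\liminf_{t\downarrow0}\frac{G(x+tv)-G(x)}t\le\sum_{j\in I}z_j^kf_j^\circ(x;v)+\gamma_k\langle g,v\rangle.\qquad\square$$

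**Theorem 4.1** *Assume A1, $(d,H)\in\Phi(C)$ and (5).*

*(i) For every $x^k\in C$, the function $\varphi_k$ attains its minimum on $\Omega_k$. Every minimizer in $C$ solves (3), and every minimizer outside $C$ is critical.*

*(ii) Let $\{x^k\}$ be generated by the method, with $\varepsilon_k\to0$ and $\|x^{k+1}-x^k\|\to0$. An accumulation point $x^*$ is critical in each of the following cases:*

- *(a) $x^*\in C$;*
- *(b) for every $y\in C$, the function $H(y,\cdot)$ is bounded on bounded subsets of $C$;*
- *(c) the whole sequence converges to $x^*$.*

*Proof* (i) The function $\varphi_k$ is lower semicontinuous, finite at $x^k$, and coercive by A1 and (d3). It therefore has a minimizer $x$ on the closed set $\Omega_k$, and $x\in\bar C$ by (d2).

Suppose $x\in C$. By (F2) and (F3),

$$0\in\sum_{j\in I}z_j^kw_j+2\gamma_k\nabla_1d(x,x^k)+N_{\Omega_k}(x),$$

where $w_j$ is a convex combination of the gradients $\nabla f_{ij}(x)$ with $f_{ij}(x)=f_j(x)$. Since $f_{ij}\le f_j$, we have $w_j\in\hat\partial_0f_j(x)$. Adding the inequalities that define these subgradients gives (3).

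Suppose that $x\notin C$ and that $x$ is not critical. Take $y\in C$ as in (2), with $x^*=x$. By (1), a short move from $x$ towards $y$ lowers every $f_j$, and so stays in $\Omega_k$. By (d2) and (F4), it also lowers $d(\cdot,x^k)$. This contradicts minimality.

(ii) Suppose $x^*$ is not critical. Then the method never stops. Take $y$, $c$ and $U$ as in (2), with $U\subset C$ in case (a). Whenever $x^{k+1}\in U$, Lemma 4.1 with $v=y-x^{k+1}$ and (H2) give

$$c-\varepsilon_k\|y-x^{k+1}\|\le2\gamma_k\big(H(y,x^k)-H(y,x^{k+1})\big).\tag{7}$$

Hence, with $\eta:=c/(4\lambda_+)$,

$$H(y,x^{k+1})\le H(y,x^k)-\eta\qquad\text{whenever $k$ is large and }x^{k+1}\in U.\tag{8}$$

In case (c) this applies to all large $k$, which contradicts $H\ge0$.

In the other two cases, $H(y,\cdot)$ has an upper bound $M$ on $U\cap C$. In case (b) this is assumed. In case (a), (H1) and (H2) with $a=y$ give $H(y,x)\le\langle\nabla_1d(x,y),x-y\rangle$, and the right-hand side is continuous on the compact set $U$.

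Fix an integer $N>M/\eta$. Since $x^*$ is an accumulation point and the steps tend to zero, there are arbitrarily large $k$ with $x^k,\dots,x^{k+N}\in U$. Then (8) gives $0\le H(y,x^{k+N})\le M-N\eta<0$, a contradiction. $\square$

The condition on the steps is automatic when the iterates are chosen as in the existence argument of [1] and $\inf_k\gamma_k>0$. Under (4) we have $\gamma_k\ge\max_{i,j}L_{ij}/\sigma$, so this infimum is positive unless all $L_{ij}$ vanish.

**Corollary 4.1** *Assume A1, $(d,H)\in\Phi(C)$, (5), $\inf_k\gamma_k>0$ and $\varepsilon_k\to0$. At each noncritical $x^k$, choose $x^{k+1}$ to minimize $\varphi_k$ on $\Omega_k$. If all iterates lie in $C$, then $\|x^{k+1}-x^k\|\to0$. In particular, if $\operatorname{dom}d(\cdot,y)=C$ for all $y\in C$ and (b) holds, then this sequence is well defined and all its accumulation points are critical.*

*Proof* We may assume that the method does not stop. The point $x^k$ minimizes $d(\cdot,x^k)$, so (d5) and $\varphi_k(x^{k+1})\le\varphi_k(x^k)$ give

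$$\sigma\gamma_k\|x^{k+1}-x^k\|^2\le2\gamma_kd(x^{k+1},x^k)\le\langle F(x^k)-F(x^{k+1}),z^k\rangle.$$

The right-hand side tends to zero, because each $\{f_j(x^k)\}$ is nonincreasing and bounded below. The rest follows from Theorem 4.1. $\square$

**Remark 4.2** The last assertion of the corollary covers $d=H=\frac12\|x-y\|^2$ on $C=\mathbb R^n$. It also covers the logarithmic-quadratic pair on $C=\mathbb R^n_{++}$ (see [5]),

$$d(x,y)=\sum_{i=1}^n\Big(\frac{x_i^2-y_i^2}2-y_i^2\log\frac{x_i}{y_i}\Big),\qquad H(x,y)=\|x-y\|^2.$$

Here (H2) follows from $(y-b)(b-a^2/b)\le2y(b-a)-b^2+a^2=(y-a)^2-(y-b)^2$ for positive $a,b,y$.

We now show why corrections are needed. Each example satisfies A1, A2, $(d,H)\in\Phi(\bar C)$ and (4), with $\sigma=1$ and $\varepsilon_k=2^{-k}$.

**Example 4.1** ((P2) is false) Let $n=m=1$, $C=\mathbb R$, $F=\cos$ and $d(x,y)=H(x,y)=(x-y)^2/2$. Take $L_{11}=1$, $z^k=e^k=1$, $\mu=2/3$ and $\lambda_k=\gamma_k=2$. Consider

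$$x^k:=(-1)^k\pi/2.$$

No iterate is critical, since $F'(x^k)=\pm1$, and $\Omega_k=\{x:\cos x\le0\}$ for all $k$.

If $x^k=-\pi/2$ and $x^{k+1}=\pi/2$, then $N_{\Omega_k}(x^{k+1})=\,]-\infty,0]$ and

$$F'(x^{k+1})+2\gamma_k(x^{k+1}-x^k)=4\pi-1>0.$$

So (3) holds, even with zero error. The opposite step follows by symmetry. Thus the method generates a bounded sequence with no critical accumulation point. Both (a) and (b) hold here, so the condition on the steps cannot be dropped from Theorem 4.1(ii).

The proof in [1] fails where its estimate (12), a lower limit over all indices, is applied along a prescribed subsequence.

The next two examples use $C=\mathbb R^{n-1}\times\,]0,\infty[$ and the kernel

$$h(u,t):=\tfrac12\|u\|^2+h_0(t),\qquad h_0(t):=\begin{cases}t\log t-t+1,&0\le t\le1,\\(t-1)^2/2,&t\ge1.\end{cases}$$

Put $d(x,y)=H(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$ on $\bar C\times C$, and $+\infty$ elsewhere. We have $h_0''\ge1$, $h_0'(0+)=-\infty$ and

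$$H(y,a)-H(y,b)=\langle\nabla_1d(b,a),y-b\rangle+d(b,a).$$

Hence $(d,H)\in\Phi(\bar C)$ with $\sigma=1$.

**Example 4.2** ((P1) is false) Let $n=m=2$, $x^0=(1,1)$ and

$$f_1(s,t):=\max\{30s,0\},\qquad f_2(s,t):=\max\{t-s^2,-s,-1\}.$$

Take $L_{ij}=2$, $z^k=(1,0)$, $e^k=(3/5,4/5)$, $\mu=1/2$ and $\lambda_k=5$, so that $\gamma_k=3$. Then $F(x^0)=(30,0)$ and

$$C\cap\Omega_0=\{(s,t):0<s\le1,\ 0<t\le s^2\}.$$

For $x=(s,t)$ in this set, put $v:=(-1,-3t/s)$. We have $f_1^\circ(x;v)=-30$. If $f_2(x)=0$, then $t=s^2$ and $f_2^\circ(x;v)=-s<0$. In particular, the interior point $x^0$ is not critical.

Since $t/s\le\sqrt t\le1$ and $\sqrt t\,|\log t|<1$, we have $\|v\|<4$ and

$$\langle\nabla_1d(x,x^0),v\rangle=1-s+3(t/s)|\log t|<4.$$

If $x$ solved (3) for $k=0$, then (6) would give $0\le-30+24+4$. Hence no $x^1$ exists.

The proof in [1] fails where it applies (F2) at a minimizer that is not yet known to lie in $C$.

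**Example 4.3** ((P2) is false even for exact minimizers) Let $n=3$ and $m=1$. We prescribe an oscillating trajectory and fit an objective to it, in the spirit of the nonconvergent gradient trajectories discussed in [11]. We recall a related announcement by K. Ding and K.-C. Toh for entropic mirror descent. We have not been able to verify that reference, and we claim no priority for the phenomenon.

*The trajectory.* For $\delta\in\,]0,1]$, to be fixed below, put

$$W(\tau):=\tau\big(2+\sin(3\log\tau)\big),\qquad S(\tau):=\frac{W(\tau)-W(\tau-1)}\delta,$$

$$X(\tau):=\big(\tau^{-1/3},\,S(\tau),\,\exp(-W(\tau))\big).$$

Then $W(\tau)\ge\tau$ and $|\delta S|\le\sup|W'|\le6$.

*The objective.* For $0<r\le1/2$ and $\tau=r^{-3}$, define

$$b(r):=S(\tau-1)-S(\tau)-\delta\exp(-W(\tau)),$$

$$a'(r):=(\tau-1)^{-1/3}-\tau^{-1/3}-b'(r)S(\tau),\qquad a(0):=0.$$

For every $p\ge0$ we have $W^{(p)}(\tau)=O(\tau^{1-p})$. By the mean value theorem, $S^{(p)}(\tau)=O(\tau^{-p})$, and the $p$-th derivative of $S(\tau-1)-S(\tau)$ is $O(\tau^{-1-p})$. All derivatives of $\exp(-W)$ decay exponentially. Since $d\tau/dr=-3\tau/r$, the chain rule gives

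$$b^{(p)}(r)=O(r^{3-p}),\qquad a^{(p)}(r)=O(r^{3-p}),\qquad p=0,1,2.\tag{9}$$

So $a$ and $b$, extended by zero to $r\le0$, are $C^2$.

Fix smooth compactly supported functions $\theta$ and $\chi$ such that $\theta(u)=u$ on $[-7,7]$, $\chi=1$ on $[-1,1]$, and $\chi=0$ outside $[-2,2]$. For $0<\rho<1/4$, set

$$F(r,s,t):=\delta^{-1}\theta(\delta s)\theta(\delta t)+\chi(r/\rho)\big(a(r)+\delta^{-1}\theta(\delta s)b(r)\big).$$

This function is bounded and $C^2$. The Hessian of the first term is uniformly $O(\delta)$. For fixed $\delta$, that of the second is uniformly $O(\rho)$, by (9). Choose $\delta$, and then $\rho$, so that $\|\nabla^2F\|\le1/4$ everywhere. Then (4) holds with $L_{11}=1/4$, $z^k=e^k=1$, $\mu=2/3$ and $\lambda_k=\gamma_k=1/2$.

*The iterates.* For $\tau>\rho^{-3}$, we have $F=\delta st+a(r)+sb(r)$ near $X(\tau)$. By the definitions of $a$, $b$ and $S$,

$$\nabla F(X(\tau))=\nabla h(X(\tau-1))-\nabla h(X(\tau))\ne0.$$

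Fix an integer $k_0>\rho^{-3}$ and put $x^k:=X(k_0+k)$. No $x^k$ is critical, and $\nabla\varphi_k(x^{k+1})=0$. As $\varphi_k=F+d(\cdot,x^k)$ is strongly convex, $x^{k+1}$ is its unique global minimizer. In particular, $x^{k+1}$ lies in $\Omega_k$ and solves (3). The sequence is bounded, and its steps tend to zero.

*The accumulation point.* We have

$$\delta S(\tau)=2+\sin(3\log\tau)+3\cos(3\log\tau)+O(1/\tau).$$

This tends to $-1$ along the integers nearest to $\exp((2l+1)\pi/3)$, as $l\to\infty$. Hence $x^*=(0,-1/\delta,0)$ is an accumulation point. It is not critical, because $\partial_tF(x^*)=-1$ and $x^*+(0,0,1)\in C$. So the requirement that one of (a), (b), (c) hold cannot be dropped from Theorem 4.1(ii).

### 4.1 The Convex Case

For convex objectives the decrease in (8) occurs at every late step, and the published statement needs no correction.

**Theorem 4.2** *Assume A1, $(d,H)\in\Phi(C)$ and (5), and let every $f_j$ be convex. Then (P1) holds. If $\{x^k\}$ is bounded and $\varepsilon_k\to0$, then every accumulation point is critical. In particular, (P2) holds.*

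*Proof* Let $x$ minimize $\varphi_k$ on $\Omega_k$. The segment from $x$ to $x^k$ lies in $\Omega_k$. If $x\notin C$, then (F4) gives $\varphi_k'(x;x^k-x)=-\infty$, which is impossible. So $x\in C$, and (P1) follows from Theorem 4.1(i).

Suppose an accumulation point $x^*$ is not critical, so that the method never stops. By (1) and (2), there are $y\in C$ and $c>0$ with $f_j(y)\le f_j(x^*)-c$ for all $j$. Each $\{f_j(x^k)\}$ is nonincreasing, so $F(x^*)\preceq F(x^{k+1})$. By (F1),

$$f_j^\circ(x^{k+1};y-x^{k+1})\le f_j(y)-f_j(x^{k+1})\le-c,\qquad j\in I,\ k\ge0.$$

Thus (7) holds for every $k$. Since $\varepsilon_k\|y-x^{k+1}\|\to0$, the nonnegative quantity $H(y,x^k)$ eventually falls by at least $c/(4\lambda_+)$ at every step, a contradiction. $\square$

## 5 Conclusions

Both assertions of [1, Theorem 4.1] can fail for nonconvex objectives, and the second can fail even when every subproblem is solved exactly. Inequality (6) and a count of consecutive steps give criticality when the errors and steps vanish and one of the conditions (a), (b), (c) holds. The same inequality gives the published convergence assertion for convex objectives. The objective in Example 4.3 oscillates infinitely often, so our examples leave open whether exact minimizers can accumulate at noncritical boundary points when $F$ is semialgebraic.
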